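# Gaussian Process Upper Confidence Bound Is Polynomially Suboptimal in Noise-Free Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual Gaussian process (GP) bandits with exact observations. The reward lies in a ball of the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS), with $p$ context and $q$ action coordinates and $d=p+q$. For $\nu<d$, existing analyses give the GP upper confidence bound algorithm (GP-UCB) regret of order $T^{(d-\nu)/d}$, which is optimal without contexts. We prove that no schedule of its confidence parameter does better, whereas the minimax exponent is the strictly smaller number $\max\{\frac{d-\nu}{d+p},\frac{q-\nu}{q}\}$. More generally, we determine the minimax regret of every individual context sequence up to polylogarithmic factors. One deterministic algorithm attains all these rates by changing only the bonus of GP-UCB. At the critical smoothness $\nu=d\ge3$, we show that the minimax regret is $\Theta(\ln T)$, although it is bounded without contexts.

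## 1 Introduction

This paper concerns noise-free GP bandits in which the environment chooses part of each input. Iwazaki [1] proved that GP-UCB is nearly optimal when the learner chooses the whole input. The proof rests on a bound for the sum of posterior standard deviations along an arbitrary sequence [1, Lemma 3]. That work suggests that the bound could yield nearly optimal noise-free versions of other confidence-bound algorithms, and names the contextual setting [2] among its applications.

The bound does carry over, and gives contextual GP-UCB regret $\tilde O(T^{(d-\nu)/d})$ for $\nu<d$. We determine how far this guarantee can be improved. Its exponent is tight for GP-UCB, but not for the problem. For example, with $p=9$, $q=1$ and $\nu=5/2$, the exponent of GP-UCB is $3/4$ and the optimal exponent is $15/38$.

**Contributions.**

- We characterize the minimax regret of every context sequence up to polylogarithmic factors (Theorem 1). The lower bound allows the learner to know the sequence in advance. The matching algorithm knows neither the sequence nor the horizon.
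- We derive the minimax exponents for worst-case and for evenly spread contexts (Theorem 2). GP-UCB misses the worst-case rate by a polynomial factor for every $\nu<d$ and every confidence schedule (Theorem 3).
- We prove an $\Omega(\ln T)$ lower bound at $\nu=d\ge3$, which GP-UCB matches (Theorem 4).

**Related works.** Lower bounds without contexts are given in [3, 4], and the rates in [1] nearly match those conjectured by Vakili [5]. Estimates of Vazquez and Petit [7] remove a logarithmic factor from [1, Lemma 3]; see also [8] for bounds along arbitrary sequences. Liu [6] shows that GP-UCB has bounded regret at $\nu=d$ without contexts. With noise, a different source of suboptimality of GP-UCB is studied in [17].

Two contextual results are closest to ours. Jia et al. [10, Theorem 4.1] construct finite classes with $A$ actions on which deterministic rewards force regret $\Omega(\min\{d_{\rm elu},\sqrt{AT}\})$, where $d_{\rm elu}$ is the eluder dimension. Our lower bounds use their device of a safe action and a hidden reward, which goes back to apple tasting [9]. Hu and Simchi-Levi [11] obtain minimax rates for noisy Sobolev reinforcement learning by exploiting that different states share one norm budget. We use the same property. To our knowledge, the noise-free rates below and the characterization for each sequence are new.

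Our bonus is inspired by the aggregate optimism of [13] and by deterministic apple tasting [12]. It uses the barycentric spanner update of [14].

**Table 1.** Worst-case regret with contexts. All parameters other than $T$ are fixed.

| | $\nu\le q/2$ | $q/2<\nu<d$ | $\nu=d$ | $\nu>d$ |
|---|---|---|---|---|
| GP-UCB, from [1] | $\tilde O(T^{\frac{d-\nu}{d}})$ | $\tilde O(T^{\frac{d-\nu}{d}})$ | $O(\ln^2T)$ | $O(1)$ |
| GP-UCB, from [7] | $O(T^{\frac{d-\nu}{d}})$ | $O(T^{\frac{d-\nu}{d}})$ | $O(\ln T)$ | $O(1)$ |
| Lower bound, from [4] | $\Omega(T^{\frac{q-\nu}{q}})$ | $\Omega(1+T^{\frac{q-\nu}{q}})$ | $\Omega(1)$ | $\Omega(1)$ |
| **GP-UCB, any schedule (ours)** | $\Omega(T^{\frac{d-\nu}{d}})$ | $\Omega(T^{\frac{d-\nu}{d}})$ | | |
| **Minimax regret (ours)** | $\tilde\Theta(T^{\frac{q-\nu}{q}})$ | $\tilde\Theta(T^{\frac{d-\nu}{d+p}})$ | $\Theta(\ln T)$ if $d\ge3$ | |

## 2 Preliminaries

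**Noise-free contextual GP bandit problem.** Let $p,q\ge1$, $d=p+q$, $\mathcal A=[0,1]^q$ and $\mathcal X=[0,1]^p\times\mathcal A$. In round $t$ the learner sees a context $z_t\in[0,1]^p$, chooses $a_t\in\mathcal A$, and observes $f(x_t)$, where $x_t=(z_t,a_t)$. Its regret is
$$R_T=\sum_{t=1}^T\Big[\max_{a\in\mathcal A}f(z_t,a)-f(x_t)\Big].$$
We write $Z=(z_1,\dots,z_T)$, and $z^{(1)},a^{(1)}$ for first coordinates. Throughout, $T\ge2$.

**Kernel function and regularity assumption.** Let $k$ be the Matérn kernel on $\mathcal X$ with smoothness $\nu>0$, lengthscale $\ell$ and $k(x,x)=1$. Put $s=\nu+d/2$. Constants $c,C>0$ depend only on $p,q,\nu,\ell$ unless indicated, and may change between lines.

**Assumption 1.** The function $f$ lies in the RKHS of $k$, and $\|f\|_k\le B$ for a known $B>0$.

Let $R_T^*(Z)$ be the infimum of $\sup_f\mathbb E R_T$ over randomized algorithms that know $Z$, where $f$ ranges over Assumption 1. Let $R_T^*$ be the infimum of $\sup_{Z,f}\mathbb ER_T$ over randomized algorithms that see the contexts online. Clearly $R_T^*\ge R_T^*(Z)$.

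**Gaussian process model.** The noise-free posterior mean $\mu_t$ is the orthogonal projection of $f$ onto the span of $k(x_1,\cdot),\dots,k(x_t,\cdot)$, with $\mu_0=0$. The posterior standard deviation satisfies [16]
$$\sigma_t(x)=\sup\{|g(x)|:\ \|g\|_k\le1,\ g(x_1)=\dots=g(x_t)=0\},\qquad |f-\mu_t|\le\|f\|_k\,\sigma_t. \tag{1}$$

**Dyadic cells and Sobolev estimates.** For $j\ge0$, let $\mathcal I_j$ and $\mathcal Q_j$ be the partitions of $[0,1]^p$ and $\mathcal X$ into dyadic cubes of side $2^{-j}$. Write $I_j(z)$ and $Q_j(x)$ for the cells containing $z$ and $x$.

The RKHS consists of the restrictions of $H^s(\mathbb R^d)$ to $\mathcal X$, with an equivalent norm [3, 16]. We use two standard consequences.

First, let $\omega_Q(g)$ be the uniform distance on $Q$ from $g$ to the polynomials of degree at most $\lfloor s\rfloor$. For $Q\in\mathcal Q_j$, one has $\omega_Q(g)\le C2^{-j\nu}|g|_{H^s(Q)}$, and the squared seminorms sum over $\mathcal Q_j$ to at most $C\|g\|_k^2$ ([15]; see [6, Lemma 4]). Hence the norms $\|g\|_Q:=\omega_Q(g)+2^{-js}\|g\|_k$ satisfy
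$$\sum_{Q\in\mathcal Q_j}\|g\|_Q^2\le C2^{-2j\nu}\|g\|_k^2. \tag{2}$$

Second, suppose $u\in C_c^\infty(\mathbb R^d)$ has support of volume at most $V$, and $\|\partial^\alpha u\|_\infty\le hr^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$, where $r\le1$. Interpolating between $L^2$ and $H^{\lceil s\rceil}$ gives
$$\|u\|_k\le Ch\sqrt V\,r^{-s}. \tag{3}$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in $(-\frac12,\frac12)^d$ that equals one on $[-\frac14,\frac14]^d$. For an open box $U$, let $\psi_U$ be the affine copy of $\psi$ on $U$. It equals one on the *middle half* of $U$, the concentric closed box with half the side lengths. By (3), for disjoint boxes with sides in $[r/2,2r]$,
$$\|\psi_{U_1}+\dots+\psi_{U_G}\|_k\le C\sqrt G\,r^{-\nu}. \tag{4}$$
We also fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,\frac14]$ and zero on $[\frac12,\infty)$.

**Complexity of a context sequence.** Let $n_t(I)$ count the contexts among $z_1,\dots,z_t$ that lie in $I$. Define $\tau_{j,t}$ as the positive solution of
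$$\tau=\sum_{I\in\mathcal I_j}\min\{n_t(I),2^{jq}\}\,\min\Big\{1,\frac{n_t(I)}{\tau}\Big\}. \tag{5}$$
The right side is continuous, nonincreasing in $\tau$ and nondecreasing in $t$. Thus $\tau_{j,t}$ is unique, lies in $[1,t]$, and is nondecreasing in $t$. Set
$$\Phi(Z)=\max_{j\ge0}2^{-j\nu}\tau_{j,T}.$$

For $\kappa\ge1$, we call $Z$ *$\kappa$-balanced* if $n_T(I)\le\kappa(1+T2^{-jp})$ for all $j$ and $I\in\mathcal I_j$. Any $T$ distinct points of a grid with spacing $1/\lceil T^{1/p}\rceil$ form a $4^p$-balanced sequence.

**GP-UCB and its context-weighted variant.** Contextual GP-UCB chooses $a_t$ to maximize $\mu_{t-1}(z_t,a)+\beta_t^{1/2}\sigma_{t-1}(z_t,a)$. With $\beta_t^{1/2}=B$, (1) gives $R_T\le2B\sum_t\sigma_{t-1}(x_t)$.

Our variant shrinks the bonus at contexts that have been seen rarely. It first determines the spatial scale on which a point is known. Let $D$ be the number of monomials of degree at most $\lfloor s\rfloor$ in $d$ variables. For $Q\in\mathcal Q_j$ with lowest corner $x_Q$, let $\phi_Q(x)\in[0,1]^D$ list these monomials evaluated at $2^j(x-x_Q)$. Each cell stores an invertible $D\times D$ matrix $W_Q$, initially $2^{-js}$ times the identity.

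A point $x$ is *resolved at level $j$* if $\|W_Q^{-1}\phi_Q(x)\|_\infty\le2$ for $Q=Q_j(x)$. Let $j_t(x)$ be the largest $j$ such that $x$ is resolved at all levels $0,\dots,j$ at the start of round $t$. For $x=(z_t,a)$, define
$$w_t(x)=B\min\Big\{\sigma_{t-1}(x),\ 2^{-j\nu}\,\frac{n_t(I_j(z_t))}{\tau_{j,t}}\Big\},\qquad j=j_t(x). \tag{6}$$

> **Algorithm 1** (Context-weighted GP-UCB). For $t=1,2,\dots$:
> 1. Receive $z_t$ and update the counts.
> 2. Choose $a_t$ to maximize $\mu_{t-1}(z_t,a)+w_t(z_t,a)$ to within $B/t^2$. Observe $f(x_t)$.
> 3. Let $Q=Q_{j+1}(x_t)$, where $j=j_t(x_t)$. Pick $i$ with $|(W_Q^{-1}\phi_Q(x_t))_i|>2$, and replace column $i$ of $W_Q$ by $\phi_Q(x_t)$.

Every point is resolved at level $0$, whose matrix is never changed. A cell with $2^{js}>2$ that has never been updated resolves no point, because of the constant monomial. Hence $j_t(x)$ is well defined and finite. The tolerance in Step 2 is needed because $w_t$ may be discontinuous.

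## 3 Minimax Regret with Contexts

Our main result shows that $\Phi(Z)$ measures the difficulty of each context sequence.

**Theorem 1 (Minimax regret of every context sequence).** For every $\nu>0$ and every $Z$, the following hold.

- Under Assumption 1, Algorithm 1 satisfies
$$R_T\le CB\ln^2T\sum_{j\ge0}2^{-j\nu}\tau_{j,T}\le CB\,\Phi(Z)\ln^3T.$$
- The minimax regret satisfies $R_T^*(Z)\ge cB\,\Phi(Z)/\ln T$.

The upper bound is deterministic, so it also covers adaptively chosen contexts.

**Theorem 2 (Minimax exponents).** Let $\nu<d$ and
$$\rho=\max\Big\{\frac{d-\nu}{d+p},\ \frac{q-\nu}{q}\Big\},\qquad \rho'=\max\Big\{\frac{d-\nu}{d+p},\ \frac{q+p/2-\nu}{d}\Big\}.$$

- We have $cBT^\rho\le R_T^*\le CBT^\rho\ln^3T$.
- For every $\kappa$-balanced $Z$, we have $c_\kappa BT^{\rho'}\le R_T^*(Z)\le C_\kappa BT^{\rho'}\ln^3T$.

Algorithm 1 attains both upper bounds. If $\nu\ne q/2$, then $\ln^3T$ can be replaced by $\ln^2T$.

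Both exponents equal $(d-\nu)/(d+p)$ exactly when $\nu\ge q/2$. Both are always smaller than $(d-\nu)/d$.

**Theorem 3 (Lower bound for GP-UCB).** Let $\nu<d$ and let $T$ be sufficiently large. Fix any deterministic $\beta_1,\dots,\beta_T\ge0$ and any deterministic tie-breaking rule. There are $Z$ and $f$ satisfying Assumption 1 on which GP-UCB has
$$R_T\ge cBT^{(d-\nu)/d}.$$
If $\beta_t^{1/2}\ge B$ for all $t$, this holds for every $\kappa$-balanced $Z$ with $f$ a multiple of $a^{(1)}$. In that case $c$ and the threshold on $T$ also depend on $\kappa$.

**Theorem 4 (Critical smoothness).** If $\nu=d\ge3$, then $R_T^*=\Theta(B\ln T)$. GP-UCB with $\beta_t^{1/2}=B$ attains this order.

**Proof sketch.** Suppose the contexts are evenly spread. A bump of width $r$ and height $r^\nu$ can hide in any of $r^{-d}$ cells. Checking every cell costs about $r^{\nu-d}$. Missing the bump costs $r^\nu$ in each of the $Tr^p$ rounds whose context lies below it. The two costs balance at $r=T^{-1/(d+p)}$, but GP-UCB keeps checking down to $r=T^{-1/d}$.

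Algorithm 1 can stop earlier because the norm constraint allows only a few large bumps. Its bonus is not a valid confidence width, but the total violation is small. The next two lemmas make this precise. Appendix A derives Theorems 1 and 2 from them, and proves Theorems 3 and 4.

**Lemma 5 (Confidence bound in aggregate).** Suppose Assumption 1 holds. Take any sequence $x_1,\dots,x_T$, update the matrices by Step 3, and put
$$e_t=\sup_{a\in\mathcal A}\big(|f(z_t,a)-\mu_{t-1}(z_t,a)|-w_t(z_t,a)\big)_+ .$$
Then
$$\sum_{t=1}^Tw_t(x_t)\le CB\sum_{j\ge0}(j+1)2^{-j\nu}\tau_{j,T},\qquad \sum_{t=1}^Te_t\le CB\ln^2T\sum_{j\ge0}2^{-j\nu}\tau_{j,T}. \tag{7}$$

**Lemma 6 (Lower bound at one scale).** Suppose that $m\ge1$ cells of $\mathcal I_j$ each contain at least $n>0$ contexts of $Z$. With $K=2^{jq}$,
$$R_T^*(Z)\ge cB2^{-j\nu}\min\{mK,\ \sqrt{mKn},\ n\sqrt m\}.$$

**Relation to the existing research.** Table 1 of [1] lists a conjectured $\Omega(\ln T)$ lower bound at $\nu=d$, which Liu [6] refutes without contexts. Theorem 4 shows that for $d\ge3$, a single context coordinate makes this lower bound true. Thus, for $d\ge3$, summing posterior standard deviations gives the optimal contextual order exactly when $\nu\ge d$.

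**Role of the Hilbert norm.** Over a $\nu$-Hölder ball, the factor $\sqrt G$ in (4) is absent. The proof of Lemma 6, with one bump per context cell, then gives $\Omega(T^{(d-\nu)/d})$. The improvement in Theorem 2 therefore cannot be obtained by embedding the RKHS into a Hölder class.

### 3.1 Proof of Lemma 5

We need two auxiliary lemmas.

**Lemma 7 (Resolution levels).** For any input sequence:

- (a) If $g$ lies in the RKHS and vanishes at $x_1,\dots,x_{t-1}$, and $j=j_t(x)$, then $|g(x)|\le C\|g\|_{Q_j(x)}$. In particular, $\sigma_{t-1}(x)\le C2^{-j\nu}$.
- (b) For each $I\in\mathcal I_j$, at most $C(j+1)2^{jq}$ rounds have both $z_t\in I$ and $j_t(x_t)=j$.

*Proof.* (a) Let $Q=Q_j(x)$, and let $P=\theta^\top\phi_Q$ be a best uniform approximation of $g$ on $Q$. Since $\sup_Q|P|\le2\|g\|_k$, equivalence of norms on polynomials gives $\|\theta\|_\infty\le C\|g\|_k$.

Consider a column $v$ of $W_Q$. If it is an initial column, then $|\theta^\top v|\le C2^{-js}\|g\|_k$. Otherwise $v=\phi_Q(x_i)$ for an earlier query $x_i\in Q$, and $|\theta^\top v|=|P(x_i)-g(x_i)|\le\omega_Q(g)$.

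As $x$ is resolved, $\phi_Q(x)$ is a combination of these $D$ columns with coefficients in $[-2,2]$. Hence $|g(x)|\le\omega_Q(g)+|P(x)|\le C\|g\|_Q$. The bound on $\sigma_{t-1}$ follows from (1) and (2).

(b) Each such round updates one of the $2^{p+(j+1)q}$ cells $Q\in\mathcal Q_{j+1}$ inside $I\times\mathcal A$. By Cramer's rule, an update more than doubles $|\det W_Q|$. This determinant starts at $2^{-(j+1)sD}$ and is at most $D^{D/2}$ by Hadamard's inequality. So each cell is updated at most $C(j+1)$ times. ∎

The residual $g_t=f-\mu_{t-1}$ changes with $t$, and its roughness can move between cells. We control this by the classical Rademacher–Menshov argument.

**Lemma 8 (Maximal inequality).** For every $j$,
$$\sum_{Q\in\mathcal Q_j}\max_{t\le T}\|g_t\|_Q^2\le CB^22^{-2j\nu}\ln^2T.$$

*Proof.* The increments $\mu_i-\mu_{i-1}$ are orthogonal, and their squared norms sum to at most $B^2$. Let $\mathcal U$ be the family consisting of $f$ and the sums of these increments over the dyadic blocks $\{l2^i+1,\dots,(l+1)2^i\}\subset\{1,\dots,T\}$. Put $\Lambda=2+\log_2T$.

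Blocks of equal length are disjoint, so $\sum_{u\in\mathcal U}\|u\|_k^2\le\Lambda B^2$. By the binary expansion of $t-1$, each $g_t$ is a signed sum of at most $\Lambda$ members of $\mathcal U$. Therefore $\max_t\|g_t\|_Q^2\le\Lambda\sum_{u\in\mathcal U}\|u\|_Q^2$. Sum over $Q$ and apply (2). ∎

**Sum of the bonuses.** Fix $j$ and consider the rounds with $j_t(x_t)=j$. By Lemma 7(a), they satisfy
$$w_t(x_t)\le CB2^{-j\nu}\min\{1,\ n_t(I_j(z_t))/\tau_{j,t}\}.$$
Let epoch $i\ge0$ consist of the times $t\le T$ with $2^i\le\tau_{j,t}<2^{i+1}$, and let $t'$ be the last time of a nonempty epoch. Within the epoch, $n_t(I)/\tau_{j,t}\le2n_{t'}(I)/\tau_{j,t'}$.

By Lemma 7(b), at most $C(j+1)\min\{n_{t'}(I),2^{jq}\}$ of the rounds under consideration in this epoch have $z_t\in I$. Summing over $I$ and using (5), the epoch contributes at most $CB(j+1)2^{-j\nu}\tau_{j,t'}$. The values $\tau_{j,t'}$ sum over the epochs to at most $4\tau_{j,T}$. Summing over $j$ gives the first bound in (7).

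**Sum of the violations.** For $I\in\mathcal I_j$, put
$$E_I=C\max_{t\le T}\ \max_{Q\in\mathcal Q_j,\,Q\subset I\times\mathcal A}\|g_t\|_Q,\qquad \theta_j=\frac{B2^{-j\nu}}{\tau_{j,T}},$$
with $C$ from Lemma 7(a). Take $x=(z_t,a)$, $j=j_t(x)$ and $I=I_j(z_t)$.

If $w_t(x)=B\sigma_{t-1}(x)$, then $|g_t(x)|\le w_t(x)$ by (1). Otherwise $w_t(x)\ge\theta_jn_t(I)$, while $|g_t(x)|\le E_I$ because $g_t$ vanishes at the earlier queries. Hence
$$e_t\le\sum_{j\ge0}\big(E_{I_j(z_t)}-\theta_j\,n_t(I_j(z_t))\big)_+ .$$
Along the rounds with $z_t\in I$, the count $n_t(I)$ takes the values $1,2,\dots$. Also $\sum_{n\ge1}(E-\theta n)_+\le E^2/(2\theta)$. By Lemma 8,
$$\sum_{t=1}^Te_t\le\sum_{j\ge0}\frac1{2\theta_j}\sum_{I\in\mathcal I_j}E_I^2\le CB\ln^2T\sum_{j\ge0}2^{-j\nu}\tau_{j,T}.\qquad∎$$

### 3.2 Proof of Lemma 6

**Construction.** Put $r=2^{-j}$. Among the $m$ cells, keep $m'\ge m/2^p$ whose integer indices have the same parity in every coordinate. For each kept cell $I$, let $\tilde I$ be the concentric open cube of side $2r$. These cubes are disjoint.

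Divide $[\frac12,1]^q$ into $K$ open cubes $A$ of side $r/2$, ignoring boundaries, and call each $\tilde I\times A$ a *box*. For an integer $G\in[1,m']$, form $G$ disjoint groups of $\lfloor m'/G\rfloor$ kept cells. Each group has $M\ge m'K/(2G)$ boxes.

Independently for each group $i$, let $U_i$ be empty with probability $1/2$, and otherwise a uniformly random box of that group. With $\psi_\emptyset=0$, set
$$f=h\chi(a^{(1)})+2h\sum_{i=1}^G\psi_{U_i},\qquad h=cBr^\nu/\sqrt G.$$
By (4), $\|f\|_k\le B$ when $c$ is small.

**Regret of one group.** Charge to group $i$ the regret of the rounds whose context lies in one of its cubes $\tilde I$. No round is charged twice. Fix the learner's internal randomness and all $U_{i'}$ with $i'\ne i$.

Let $V$ be the number of boxes of group $i$ that are queried when $U_i=\emptyset$. Each such query earns $0$ while $h$ is available, so the charge is at least $hV$.

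Suppose instead that $U_i=\tilde I\times A$ is one of the other $M-V$ boxes. The function changes only inside $U_i$, so the whole run is unchanged. At least $n$ rounds have a context in $I$. Each earns at most $h$ while $2h$ is available.

The expected charge is therefore at least
$$\tfrac12hV+\tfrac12(1-V/M)hn\ge\tfrac h2\min\{M,n\}.$$
Summing over the groups gives
$$R_T^*(Z)\ge cBr^\nu\min\{m'K/\sqrt G,\ n\sqrt G\}.$$

**Choice of $G$.** Let $y=m'K/n$. If $y\le1$, take $G=1$, and the minimum is $m'K$. If $y\ge m'$, take $G=m'$, and it is $n\sqrt{m'}$. Otherwise take $G=\lfloor y\rfloor$, and it is at least $\sqrt{m'Kn/2}$. ∎

## 4 Discussion

Several questions remain open.

- **Logarithmic factors.** The lower bounds in Theorem 2 contain no logarithms. The logarithms in the upper bounds come from Lemmas 7(b) and 8, and from summing over scales when $\nu=q/2$. We do not know whether they are necessary.
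- **The planar critical case.** Theorem 4 leaves out only $p=q=1$, $\nu=2$. There our results place the minimax regret between $\Omega(1)$ and $O(\ln T)$.
- **Computation.** Algorithm 1 updates one matrix of fixed size per round in addition to the posterior. Its acquisition function is discontinuous, and we make no claim about the cost of maximizing it.

## 5 Conclusion

We determined the minimax regret of noise-free contextual Matérn bandits for every context sequence, up to polylogarithmic factors. Below the critical smoothness, the near-optimality of GP-UCB proved in [1] does not survive the addition of contexts. The posterior mean needs no change: weighting the bonus by the frequency of the context restores the optimal exponent. At $\nu=d\ge3$, contexts raise the minimax regret from a constant to order $\ln T$.

## References

1. S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. NeurIPS, 2025. arXiv:2502.19006.
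2. A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. NeurIPS, 2011.
3. A. D. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.
4. Z. Li and J. Scarlett. Regret bounds for noise-free cascaded kernelized bandits. arXiv:2211.05430.
5. S. Vakili. Open problem: Regret bounds for noise-free kernel-based bandits. COLT, 2022.
6. Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
7. Vazquez and Petit, 2026. Lemma 4.2 and Proposition 6.2, as cited in [6, Section 1].
8. T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. Constructive Approximation, 2023.
9. D. Helmbold, N. Littlestone and P. Long. Apple tasting. Information and Computation, 2000.
10. Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
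11. H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
12. Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404.
13. T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.
14. B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
15. T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. Mathematics of Computation, 1980.
16. M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.
17. W. Wang and X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

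**Upper bound.** Let $x_t^*$ be an optimal input at context $z_t$. By the definition of $e_t$ and Step 2,
$$\begin{aligned}f(x_t^*)-f(x_t)&\le[\mu_{t-1}(x_t^*)+w_t(x_t^*)]-[\mu_{t-1}(x_t)-w_t(x_t)]+2e_t\\&\le2w_t(x_t)+2e_t+B/t^2.\end{aligned}$$
Sum over $t$ and apply Lemma 5.

Let $J=\lceil\nu^{-1}\log_2T\rceil$. Since $\tau_{j,T}\le T$, we have $\sum_{j>J}(j+1)2^{-j\nu}\tau_{j,T}\le C\ln T$. For $j\le J$ we have $j+1\le C\ln T$. Together with $\Phi(Z)\ge\tau_{0,T}\ge1$, these facts give both stated inequalities.

**Lower bound.** Fix $j$, and write $\tau=\tau_{j,T}$, $K=2^{jq}$ and $H=1+\ln T$. List the nonzero counts at level $j$ as $n_{(1)}\ge n_{(2)}\ge\cdots$; there are at most $T$ of them. By (5),
$$\tau^2=\sum_m\min\{n_{(m)},K\}\min\{n_{(m)},\tau\}.$$
As $\sum_{m\le T}1/m\le H$, some term is at least $\tau^2/(mH)$. For this $m$ and $n=n_{(m)}$,
$$mK\ge\tau/H,\qquad mKn\ge\tau^2/H,\qquad mn^2\ge\tau^2/H.$$
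Lemma 6 gives $R_T^*(Z)\ge cB2^{-j\nu}\tau/H$. Maximize over $j$. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** Equation (5) implies
$$\tau_{j,T}\le\min\Big\{2^{jd},\ \sqrt{2^{jq}T},\ \Big(\sum_{I\in\mathcal I_j}n_T(I)^2\Big)^{1/2}\Big\}.$$
Let $j'=(\log_2T)/(d+p)$. Let $j''=(\log_2T)/q$ for general $Z$, and $j''=(\log_2T)/d$ for balanced $Z$. Use the first bound for $j\le j'$, the second for $j'<j\le j''$, and the third for $j>j''$. In the last range, the third bound is at most $T$ in general, and at most $\sqrt{2\kappa}\,T^{1-p/(2d)}$ for balanced $Z$.

After multiplication by $2^{-j\nu}$, these bounds form three geometric sequences. The first increases, the third decreases, and the second has ratio $2^{q/2-\nu}$. Their size at $j'$ is $T^{(d-\nu)/(d+p)}$. Their size at $j''$ is $T^{(q-\nu)/q}$ in general, and $O_\kappa(T^{(q+p/2-\nu)/d})$ for balanced $Z$.

So $\sum_j2^{-j\nu}\tau_{j,T}$ is $O(T^\rho)$ or $O_\kappa(T^{\rho'})$, respectively, with an extra factor $\ln T$ only if $\nu=q/2$. Apply Theorem 1.

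**Lower bounds.** Let $Z$ be $\kappa$-balanced and $2^{jp}\le T$. Cells with fewer than $T2^{-jp}/2$ contexts contain at most $T/2$ contexts in total. Every cell contains at most $2\kappa T2^{-jp}$. So at least $2^{jp}/(4\kappa)$ cells contain at least $T2^{-jp}/2$ contexts each. Lemma 6 gives
$$R_T^*(Z)\ge c_\kappa B2^{-j\nu}\min\{2^{jd},\ \sqrt{2^{jq}T},\ T2^{-jp/2}\}.$$
The choices $j=\lfloor j'\rfloor$ and $j=\lfloor(\log_2T)/d\rfloor$ yield the two exponents in $\rho'$. Since $4^p$-balanced sequences exist, the first is also a lower bound for $R_T^*$.

Finally, take $Z$ constant. Lemma 6 with $m=1$, $n=T$ and $j=\lceil(\log_2T)/q\rceil$ gives $R_T^*\ge cBT^{(q-\nu)/q}$. ∎

### A.3 Proof of Theorem 3

We need a counting bound restricted to a strip of actions. Its case $\delta=1$ is known [7], and the determinant argument is in the spirit of [8].

**Lemma 9.** For any input sequence and any $\eta,\delta\in(0,1]$,
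$$\#\{t:\ a_t^{(1)}\le\delta,\ \sigma_{t-1}(x_t)\ge\eta\}\le C\big(\eta^{-(d-1)/\nu}+\delta\eta^{-d/\nu}\big).$$

*Proof.* Suppose $n\ge1$ inputs are counted, and let $\mathbf K$ be their Gram matrix. In any ordering, $\sqrt{\det\mathbf K}$ is the product of the standard deviations of these inputs conditional on their predecessors. Removing observations only increases the variance, so the time ordering gives $\sqrt{\det\mathbf K}\ge\eta^n$.

For each level $i$ and cell $Q\in\mathcal Q_i$, consider the vectors $\phi_Q(y)$ of the counted inputs $y\in Q$. Select at most $D$ of them that form a basis of maximal volume for their span. By Cramer's rule, all the others have coefficients in $[-1,1]$ in this basis. If $g$ vanishes at the selected inputs, then every counted $y\in Q$ satisfies
$$|g(y)|\le(D+1)\omega_Q(g)\le C_12^{-i\nu}\|g\|_k,$$
where we take $C_1\ge1$. At most $D2^{i(d-1)}(1+\delta2^i)$ inputs are selected at level $i$.

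Let $j\ge0$ be minimal with $2^\nu C_12^{-j\nu}\le\eta$, so that $2^j\le C\eta^{-1/\nu}$. Let $i(y)$ be the first level in $\{0,\dots,j\}$ at which $y$ is selected, or $j+1$ if there is none. Order the inputs by increasing $i(y)$. By (1), the conditional standard deviation of $y$ is at most $C_12^{-(i(y)-1)\nu}$; for $i(y)=0$ this holds because $k(y,y)=1$. Hence
$$(2^\nu C_12^{-j\nu})^n\le\sqrt{\det\mathbf K}\le(C_12^{-j\nu})^n\,2^{\nu\sum_y(j+1-i(y))}.$$
It follows that
$$n\le D\sum_{i=0}^j(j+1-i)\,2^{i(d-1)}(1+\delta2^i)\le C\big(2^{j(d-1)}+\delta2^{jd}\big),$$
where the last step uses $d\ge2$. ∎

We now prove the theorem. Let $b\in(0,1]$ be a constant, fixed in Case 2. Call round $t$ *wide* if $\beta_t^{1/2}\ge bB$, and *narrow* otherwise.

**Case 1: at least $T/2$ rounds are wide.** Take any $\kappa$-balanced $Z$. Let $j$ be minimal with $2^{jq}>3^p\kappa(1+T2^{-jp})$. Minimality gives $2^{jd}\le C_\kappa T$.

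In round $t$, the open cube of side $2^{-j}$ centered at $z_t$ meets at most $3^p$ cells of $\mathcal I_j$. It therefore contains fewer than $2^{jq}$ contexts of $Z$. Its products with the $2^{jq}$ open dyadic action cubes are disjoint, so one of them contains no earlier query. Using the bump on that box in (1) and (4), we obtain
$$\max_a\sigma_{t-1}(z_t,a)\ge2\eta,\qquad \eta:=c_\kappa T^{-\nu/d}\le1.$$

Let $f=-\varepsilon a^{(1)}$, with $\varepsilon>0$ chosen so that $\|f\|_k=bB\eta/2$. Then $|\mu_{t-1}|\le bB\eta/2$ everywhere. In a wide round, the selection rule gives
$$\sigma_{t-1}(x_t)\ge2\eta-bB\eta/\beta_t^{1/2}\ge\eta.$$

By Lemma 9, at most $C_\kappa(T^{1-1/d}+\delta T)$ wide rounds have $a_t^{(1)}\le\delta$. This is at most $T/4$ for a small constant $\delta$ and large $T$. At least $T/4$ rounds then cost at least $\varepsilon\delta$ each, so $R_T\ge c_\kappa bBT^{(d-\nu)/d}$. This also proves the last assertion of the theorem.

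**Case 2: more than $T/2$ rounds are narrow.** Use the context $\mathbf1=(1,\dots,1)$ in narrow rounds and $\mathbf0$ in wide rounds. Let $x^\circ$ be the query of the first narrow round when all earlier observations are zero. Let $U$ be the open cube of side $1/4$ centered at $x^\circ$, and put $f_0=bB\psi_U$. By (4), $\|\psi_U\|_k\le C_2$ for a constant $C_2$.

The function $f_0$ vanishes at context $\mathbf0$. So on $f_0$ the algorithm does query $x^\circ$, and observes $bB$. If a later narrow round queries $x_t\notin U$, then the selection rule and (1) give
$$bB=\mu_{t-1}(x^\circ)\le\mu_{t-1}(x_t)+bB\sigma_{t-1}(x_t)\le(C_2+1)\,bB\,\sigma_{t-1}(x_t).$$
By Lemma 9 with $\delta=1$, this happens at most $n_0$ times, for an integer $n_0$ independent of $b$ and $T$.

Choose $n_0+1$ disjoint open cubes of side $1/(4n_0+4)$ that avoid $U$ and are centered at points of $\{\mathbf1\}\times\mathcal A$. They also avoid context $\mathbf0$, so one of them, $U'$, is never queried. By (4), $\|c_1\psi_{U'}\|_k\le1/2$ for a constant $c_1$ independent of $b$.

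Fix $b=\min\{1,c_1/2,1/(2C_2)\}$ and let $f=f_0+c_1B\psi_{U'}$. Then $\|f\|_k\le B$, and the runs on $f$ and $f_0$ coincide. Every narrow round earns at most $c_1B/2$ while $c_1B$ is available. Thus $R_T\ge c_1BT/4$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** By Lemma 9 with $\delta=1$ and $\nu=d$, the $m$-th largest of the values $\sigma_{t-1}(x_t)$ is at most $C/m$. So GP-UCB has $R_T\le CB\ln T$.

For the lower bound, we build a smooth function whose optimal value oscillates rapidly with the context. The contexts can then set the price of exploration separately at each of logarithmically many scales.

**An oscillating optimal value.** Here $s=3d/2\ge9/2$. Let $L=\lfloor(\log_2T)/(56d)\rfloor$, with $T$ large enough that $L\ge1$. Put
$$N_1=2^{10L},\qquad N_2=2^{18L},\qquad \delta=\frac1{N_1N_2}=2^{-28L}.$$
Since $s\ge9/2$, we have $N_1^sN_2^2\le N_2^s=2^{27Ld}$. With $y_1=N_1z^{(1)}-4a^{(1)}$ and $y_2=4N_2a^{(1)}$, define
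$$v=N_1^{-s}\sin^2(\pi y_1)+N_2^{-s}\sin^2(\pi y_2),\qquad f_0=c_0B\,\chi(a^{(1)})\big(\tfrac14N_2^{-s}-v\big).$$
Multiply each of the three terms of $f_0$ by a fixed cutoff equal to one on $\mathcal X$, and apply (3) with $r=1$, $1/N_1$ and $1/N_2$, respectively. This gives $\|f_0\|_k\le Cc_0B$.

The function $f_0$ vanishes on $\mathcal X^+=\{a^{(1)}\ge\frac12\}$. The optimal value $F(z)=\max_af_0(z,a)$ is continuous and depends only on $z^{(1)}$. Note that $N_2y_1+y_2=z^{(1)}/\delta$.

- Suppose $z^{(1)}/\delta$ is an integer, with remainder $i$ modulo $N_2$. The choice $a^{(1)}=i/(4N_2)<\frac14$ makes $y_1$ and $y_2$ integers. Hence $F(z)=c_0B2^{-27Ld}/4$.
- Suppose $z^{(1)}/\delta\in\mathbb Z+\frac12$. For every action, either $\operatorname{dist}(y_1,\mathbb Z)\ge1/(4N_2)$ or $\operatorname{dist}(y_2,\mathbb Z)\ge1/4$. Since $\sin^2(\pi y)\ge4\operatorname{dist}(y,\mathbb Z)^2$, we get $v\ge N_2^{-s}/4$. Hence $F(z)=0$.

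For $27L\le j<28L$, put $h_j=c_0B2^{-jd}/4$. The middle half of any $I\in\mathcal I_j$ has side at least $\delta$, so it contains contexts of both kinds. By continuity, it contains a context $z_I$ with $F(z_I)=h_j$.

**Contexts and alternatives.** Run phases $j=27L,\dots,28L-1$ in this order. In phase $j$, present each $z_I$ with $I\in\mathcal I_j$ exactly $L2^{jd}$ times. The total length is at most $L^22^{28L(p+d)}\le2^{56Ld}\le T$. Fill any remaining rounds arbitrarily.

For each of the $2^{jd}/2$ cells $Q\in\mathcal Q_j$ inside $\mathcal X^+$, let $f_Q=f_0+2h_j\psi_Q$, where $\psi_Q$ is the bump on the interior of $Q$. By (4) with $\nu=d$, we can fix $c_0$ so that $f_0$ and all $f_Q$ satisfy Assumption 1.

**Regret.** Fix a randomized algorithm, and use the same internal randomness on $f_0$ and $f_Q$. Suppose the run on $f_0$ does not query $Q$ by the end of phase $j$. Then the two runs agree up to that time.

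Let $I$ be the context cell of $Q$. Under $f_Q$, each round of phase $j$ with context $z_I$ earns at most $h_j$ while $2h_j$ is available. These rounds cost at least $L2^{jd}h_j=c_0BL/4$.

Consequently, either some $f_Q$ has expected regret at least $c_0BL/8$ and we are done, or, on $f_0$, each such $Q$ is queried by the end of its phase with probability at least $1/2$.

In the second case, let $V_j$ be the expected number of queries in $\mathcal X^+$ up to the end of phase $j$ on $f_0$, with $V_{27L-1}=0$. Then $V_j\ge2^{jd}/4$. A query in $\mathcal X^+$ during phase $j$ costs exactly $h_j$. Since $h_{j+1}\le h_j/2$, summation by parts gives
$$\mathbb ER_T\ge\sum_{j=27L}^{28L-1}h_j(V_j-V_{j-1})\ge\frac12\sum_{j=27L}^{28L-1}h_jV_j\ge\frac{c_0BL}{32}.$$
In both cases the regret is at least $cB\ln T$. ∎
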